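# Distributed Control With a Constraint on a Changing Average: Which Weights Preserve Stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical discrete-time linear agents whose weighted average must obey a prescribed feedback law have an optimal controller of diagonal-plus-rank-one form. We ask what happens to this controller when the weights change with time. A weight sequence is called *safe* if the closed loop is uniformly exponentially stable for every plant on which the constant-weight design is stable. First, for finitely many agents, a sequence is safe if and only if the angle between successive weight vectors has uniform long-run mean zero. A one-parameter family of double integrators detects every unsafe sequence, with a growth bound that is attained for two agents. Second, for infinitely many agents, rapidly changing weights can be safe. If successive weight vectors are uniformly non-orthogonal, safety is equivalent to a memoryless property. Among moving averages with a nonnegative nonincreasing profile, only exponential forgetting is safe. Third, a dynamic realization of the controller is stable for all weights, and its coordination cost is within a plant-dependent factor of the clairvoyant optimum. The main tools are a determinant inequality for monotone symplectic matrices and zeros of entire functions.

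## I. Introduction

A large group of similar units often has to meet a requirement on its aggregate behavior, as when the turbines of a wind farm share a power demand. Madjidian and Mirkin [1] modelled this by a constraint $\bar u=\bar F\bar x$ on a weighted average of identical agents. They found that the optimal controller is the local LQR law plus a rank-one term, so only one average has to be communicated. Limited information exchange was treated in [3]. Qi, Zhang and Ju [2] studied the discrete-time problem. Under standard assumptions, they showed that the constrained group is stabilizable exactly when $A+B\bar F$ is stable, and that the optimal controller then stabilizes it.

In these works the weights are constant. In operation they change, because units are derated, connected and retired. The controller can still be evaluated with the current weights. It then satisfies the constraint at every step, and all frozen closed loops have the same stable spectrum. For which weight sequences does the stability guarantee of [2] survive?

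Slow variation, pointwise or on average, is a classical sufficient condition for stability [4], [5], as is a large average dwell time [6], [7]. Converse Lyapunov theorems [8] fix a system and describe its stability over a class of signals, and [9] gives sufficient conditions for a signal to destabilize a given family. Arrivals and departures of agents have been studied for consensus algorithms [10], [11]. Our question reverses the usual quantifiers: one signal is fixed, and the plant is arbitrary. To our knowledge, necessary and sufficient conditions of this kind have not been obtained. Our results are as follows.

1. For a finite population, slow variation on average is necessary as well as sufficient (Theorem 1). Two states and one input suffice to expose any violation.
2. For an infinite population, slowness is not necessary. If successive weight vectors are uniformly non-orthogonal, the exact condition is that discarded weight does not return, in a mean sense (Theorem 2). For stationary weights this restriction is not needed, and the correlation must be geometric (Theorem 3).
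3. One extra state vector per agent restores stability for all weights, with a cost guarantee (Theorem 4).

Several techniques are borrowed. Lemma 3 is a case of Wojtkowski's estimate for monotone symplectic matrices [12], and we include a proof. Averaging a logarithmic growth rate over a parameter goes back to Herman [13]. The entire function in Theorem 3 is the device of the Gleason–Kahane–Żelazko theorem [14], [15]. Changing a controller's realization to tolerate switching is an idea of Hespanha and Morse [16].

Sections II and III treat finite and infinite populations. Section IV gives the dynamic controller, Section V gives examples, and Section VI concludes.

**Notations:** A prime denotes transposition, and $\mathbf e_j$ is a standard basis vector. A matrix is *stable* if its spectral radius is less than one. Arrays of states and inputs carry the Frobenius norm, and linear maps carry the induced norm. For a bounded nonnegative sequence $f$, put

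$$\mathcal M(f)=\lim_{N\to\infty}\ \sup_{l\ge0}\ \frac1N\sum_{k=l}^{l+N-1}f_k .$$

The limit exists by subadditivity. The mean $\mathcal M$ is subadditive, and it is unchanged if $f$ is replaced by an average of finitely many of its shifts.

## II. Stabilization of the Closed Population Case

### A. Problem Formulation

Consider the agents and the cost

$$x^i_{k+1}=Ax^i_k+Bu^i_k,\qquad J=\sum_{i\in\mathcal I}\sum_{k=0}^\infty\big[(x_k^i)'Qx_k^i+(u_k^i)'Ru_k^i\big],\tag{1}$$

where $x_k^i\in\mathbb R^n$ and $u_k^i\in\mathbb R^m$. The population is *closed* if $\mathcal I=\{1,\dots,v\}$ with $v\ge2$, and *open* if $\mathcal I$ is countably infinite. This subsection applies to both cases. Let $X_k$ and $U_k$ be the square-summable arrays with columns $x_k^i$ and $u_k^i$.

At time $k$ a real weight vector $\mu_k\in\ell^2(\mathcal I)$ is given, and the constraint is

$$\bar u_k=\bar F\bar x_k,\qquad \bar x_k=X_k\mu_k,\quad \bar u_k=U_k\mu_k.\tag{2}$$

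Since (2) is homogeneous in $\mu_k$, we normalize $|\mu_k|=1$. Put $\Pi_k=\mu_k\mu_k'$ and $\Pi_k^\perp=I-\Pi_k$.

**Assumption 1.** $Q\ge0$, $R>0$, $(A,Q^{1/2})$ is observable, and $A_F=A+B\bar F$ is stable.

A *plant* is a tuple $(A,B,Q,R,\bar F)$, of any dimensions, that satisfies Assumption 1. Let $P$ be the stabilizing solution of

$$P=Q+A'PA-A'PB\tilde R^{-1}B'PA,\qquad \tilde R=R+B'PB.\tag{3}$$

Set $K=-\tilde R^{-1}B'PA$, $\bar K=\bar F-K$ and $A_K=A+BK$. The controller of [2], evaluated with the current weights, is

$$u_k^i=Kx_k^i+\mu_k^i\bar K\bar x_k.\tag{4}$$

It satisfies (2), and the closed loop is

$$X_{k+1}=A_KX_k\Pi_k^\perp+A_FX_k\Pi_k.\tag{5}$$

Let $\Phi(k,l)$ be the transition map of (5). Its *growth factor* is

$$\varrho=\lim_{N\to\infty}\sup_{l\ge0}\|\Phi(l+N,l)\|^{1/N}.$$

The loop is uniformly exponentially stable exactly when $\varrho<1$.

**Definition 1.** The sequence $(\mu_k)$ is *safe* if $\varrho<1$ for every plant.

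**Problem 1.** Determine the safe sequences of a closed population.

We use the quantities

$$\alpha_k=\mu_k'\mu_{k+1},\qquad s_k=\sqrt{1-\alpha_k^2},\qquad \delta_{k,j}=\mu_{k+j}'\Pi_{k+1}^\perp\mu_k\quad(j\ge2).$$

Thus $s_k$ is the sine of the turning angle. The vector $\Pi_{k+1}^\perp\mu_k$ is the part of the weight discarded at time $k+1$, and $\delta_{k,j}$ measures how much of it is present at time $k+j$. Clearly $|\delta_{k,j}|\le s_k$.

**Definition 2.** The weights are *memoryless in the mean* if $\mathcal M(|\delta_{\cdot,j}|)=0$ for every $j\ge2$.

The first lemma lets us build counterexamples from pairs of stable matrices. It does so with $\bar F=0$, which is the wind farm constraint of [1].

**Lemma 1.** Let $A_0,A_1\in\mathbb R^{n\times n}$ be stable, with $A_1$ invertible and $A_0=A_1+B_0L$, where $B_0\in\mathbb R^{n\times m}$. There is a plant with $n+m$ states, $m$ inputs and $\bar F=0$ such that:

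1. $A_K$ and $A_F$ have the same nonzero eigenvalues as $A_0$ and $A_1$, respectively;
2. for all weights, its growth factor is at least that of (5) with $(A_K,A_F)$ replaced by $(A_0,A_1)$.

*Proof.* Put

$$E=[A_1\ \ B_0],\qquad A=\begin{bmatrix}E\\0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix}.$$

Then $\xi_k=Ex_k$ satisfies $\xi_{k+1}=A_1\xi_k+B_0u_k$, and $x_{k+1}=(\xi_k,u_k)$. Let $S-A_0'SA_0=I$, and define

$$\psi(\xi,u)=|u-L\xi|^2+\epsilon\big[\xi'S\xi-(A_1\xi+B_0u)'S(A_1\xi+B_0u)\big].$$

The bracket equals $|\xi|^2$ when $u=L\xi$, so $\psi$ is positive definite for small $\epsilon>0$. Take $R=rI$ with $r>0$ so small that $\psi(\xi,u)-r|u|^2$ is positive definite, and let $Q$ be the matrix of this form.

If the cost of one agent is finite, then $x_k\to0$, and the cost telescopes to

$$x_0'Qx_0+\epsilon\,\xi_0'S\xi_0+\sum_k|u_k-L\xi_k|^2 .$$

The law $u=L\xi$ has finite cost, so $K=LE$. Hence $A_K=\begin{bmatrix}I\\L\end{bmatrix}E$ and $A_F=\begin{bmatrix}I\\0\end{bmatrix}E$. Reversing the order of the factors gives $A_0$ and $A_1$, which proves the first claim. The second follows from $EA_K=A_0E$, $EA_F=A_1E$ and the surjectivity of $E$. ∎

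**Lemma 2.** Weights that are memoryless in the mean are safe.

*Proof.* Choose $C\ge1$ and $\tau\in(0,1)$ with $\|A_K^j\|,\|A_F^j\|\le C\tau^j$ for all $j$. By (5), $\Phi(l+N,l)$ is a sum of $2^N$ terms, one for each word of length $N$ in the letters $K,F$. At most $(N+1)^2$ words have the form $K^iF^jK^h$, and each contributes at most $C^3\tau^N$.

Every other word contains $FK^{j-1}F$ for some $j\ge2$. Its term therefore contains a factor $\Pi_k\Pi_{k+1}^\perp\cdots\Pi_{k+j-1}^\perp\Pi_{k+j}$. With $\nu=\Pi_{k+1}^\perp\mu_k$, the norm of this factor is

$$|\nu'\Pi_{k+2}^\perp\cdots\Pi_{k+j-1}^\perp\mu_{k+j}|\le\sum_{i=2}^j|\delta_{k,i}|.$$

To see the inequality, remove the projections from the left one at a time, using $\nu'\Pi^\perp_{k+i}=\nu'-\delta_{k,i}\mu_{k+i}'$. Consequently

$$\|\Phi(l+N,l)\|\le (N+1)^2C^3\tau^N+(2C)^N\epsilon_l,\qquad \epsilon_l=\sum_{k=l}^{l+N-1}\sum_{i=2}^N|\delta_{k,i}|.$$

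Fix $N$ so that the first term is at most $1/4$. The arithmetic–geometric mean inequality gives

$$\|\Phi(l+hN,l)\|\le\Big(\frac14+\frac{(2C)^N}{h}\sum_{j=0}^{h-1}\epsilon_{l+jN}\Big)^h.\tag{6}$$

Since $\mathcal M(\epsilon)=0$, the right side is at most $2^{-h}$ for large $h$, uniformly in $l$. ∎

### B. Solution to Problem 1

For $a\in(0,1)$, the *test plant* is the double integrator

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}(1-a)^4&0\\0&2a(1-a)^2\end{bmatrix},\quad R=a^2,\tag{7}$$

with $\bar F=-[(1+a)^2\ \ \ 2(1+a)]$. Substitution in (3) gives

$$P=\begin{bmatrix}2(1-a)^3&(1-a)^2\\(1-a)^2&1-a^2\end{bmatrix},\qquad K=-[(1-a)^2\ \ \ 2(1-a)].$$

So $A_K$ has the double eigenvalue $a$, and $A_F$ has the double eigenvalue $-a$. If $y_k$ is the vector of the agents' first coordinates, then (5) becomes

$$y_{k+2}=2aW_ky_{k+1}-a^2y_k,\qquad W_k=I-2\Pi_k.\tag{8}$$

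In the coordinates $p_k=y_{k+1}+ay_k$ and $q_k=y_{k+1}-ay_k$, the one-step matrix is

$$a\begin{bmatrix}W_k&2\Pi_k^\perp\\-2\Pi_k&W_k\end{bmatrix}=a\,G_k\begin{bmatrix}W_k&0\\0&W_k\end{bmatrix}G_k,\qquad G_k=\begin{bmatrix}I&\Pi_k^\perp\\\Pi_k&I\end{bmatrix}.\tag{9}$$

The point of this plant is that no factor in (9) other than $a$ decreases the form $p'q$, whatever the weights.

Call $Y=\begin{bmatrix}p\\q\end{bmatrix}\in\mathbb R^{2v\times v}$ *positive* if $p'q$ is symmetric positive definite, and put $D(Y)=\det(p'q)$.

**Lemma 3.** If $Y$ is positive, then $G_kY$ is positive, $D(G_kY)\ge D(Y)$, and

$$D(G_{k+1}G_kY)\ge\Big(s_k+\sqrt{1+s_k^2}\Big)^4D(Y).\tag{10}$$

*Proof.* The map $G_k$ changes $p'q$ into $p'q+p'\Pi_kp+q'\Pi_k^\perp q$. This proves the first two claims.

For (10), write $\Pi_1,\Pi_2$ for $\Pi_k,\Pi_{k+1}$. The blocks of $G_{k+1}G_k$ are

$$L_{11}=I+\Pi_2^\perp\Pi_1,\quad L_{12}=\Pi_1^\perp+\Pi_2^\perp,\quad L_{21}=\Pi_1+\Pi_2,\quad L_{22}=I+\Pi_2\Pi_1^\perp .$$

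We have $\det L_{11}=1+s_k^2$, and

$$L_{12}L_{11}'=L_{12}+\Pi_2^\perp\Pi_1\Pi_2^\perp,\qquad L_{11}'L_{21}=L_{21}+\Pi_1\Pi_2^\perp\Pi_1 .$$

Hence $S_1=L_{11}^{-1}L_{12}$ and $S_2=L_{11}'L_{21}$ are symmetric positive semidefinite. Moreover,

$$S_2S_1=S_2'S_1=L_{21}L_{12}=(\Pi_1-\Pi_2)^2,\qquad L_{11}'L_{22}=I+S_2S_1 .$$

Let $\Sigma=qp^{-1}$, which is symmetric positive definite. The blocks $p_+,q_+$ of $G_{k+1}G_kY$ satisfy

$$p_+=L_{11}(I+S_1\Sigma)p,\qquad L_{11}'q_+=(I+S_2S_1+S_2\Sigma^{-1})q.$$

With $T=S_2^{1/2}S_1S_2^{1/2}$, it follows that

$$\frac{D(G_{k+1}G_kY)}{D(Y)}=\det\big(I+S_1^{1/2}\Sigma S_1^{1/2}\big)\,\det\big(I+T+S_2^{1/2}\Sigma^{-1}S_2^{1/2}\big).\tag{11}$$

Take a polar decomposition $S_1^{1/2}S_2^{1/2}=OT^{1/2}$ with $O$ orthogonal, and set

$$V_1=[\,O\ \ \ S_1^{1/2}\Sigma^{1/2}\,],\qquad V_2=[\,(I+T)^{1/2}\ \ \ S_2^{1/2}\Sigma^{-1/2}\,].$$

The right side of (11) is $\det(V_1V_1')\det(V_2V_2')$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality, it is at least

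$$\det(V_1V_2')^2=\det\big((I+T)^{1/2}+T^{1/2}\big)^2 .$$

Finally, $T$ has the eigenvalues of $(\Pi_1-\Pi_2)^2$, which are $s_k^2,s_k^2,0,\dots,0$. ∎

**Theorem 1.** For a closed population, the following are equivalent:

1. the weight sequence is safe;
2. the test plant (7) has $\varrho<1$ for every $a\in(0,1)$;
3. $\mathcal M(s)=0$.

Moreover, for every weight sequence, the test plant satisfies

$$\varrho\ge a\exp\Big(\frac2v\,\mathcal M(\operatorname{arsinh}s)\Big).\tag{12}$$

Equality holds when $v=2$ and $\mu_k=(\cos k\theta,\sin k\theta)'$, for every $\theta$.

*Proof.* We first prove (12). The growth factor does not depend on the state coordinates, so we use those of (9). Let

$$Y=\begin{bmatrix}p\\q\end{bmatrix}=a^{-(N+1)}\Phi(l+N+1,l)\begin{bmatrix}I\\I\end{bmatrix}.$$

The orthogonal factors in (9) preserve $p'q$. Between them stand the products $G_{k+1}G_k$ for $l\le k<l+N$, and there is one single factor $G_k$ at each end. By Lemma 3, $Y$ is positive and

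$$D(Y)\ge\exp\Big(4\sum_{k=l}^{l+N-1}\operatorname{arsinh}s_k\Big).$$

On the other hand,

$$D(Y)^{1/v}\le\frac{\operatorname{tr}(p'q)}v\le\frac{\|Y\|^2}{2v}\le a^{-2(N+1)}\|\Phi(l+N+1,l)\|^2 .$$

Therefore

$$\|\Phi(l+N+1,l)\|\ge a^{N+1}\exp\Big(\frac2v\sum_{k=l}^{l+N-1}\operatorname{arsinh}s_k\Big),\tag{13}$$

and (12) follows.

The implication 1) ⇒ 2) is immediate. For 2) ⇒ 3), let $a\to1$ in (12) and use $\operatorname{arsinh}s\ge s/2$ on $[0,1]$. The implication 3) ⇒ 1) follows from $|\delta_{k,j}|\le s_k$ and Lemma 2.

For the equality case, let $O$ be the rotation by $\theta$, so that $W_k=O^kW_0O^{-k}$. The substitution $y_k=a^kO^{k-1}\eta_k$ turns (8) into

$$O\eta_{k+2}-2W_0\eta_{k+1}+O^{-1}\eta_k=0.$$

Its characteristic equation is $(z-z^{-1})^2=4\sin^2\theta$. The largest root has modulus $\exp(\operatorname{arsinh}|\sin\theta|)$, as required. ∎

**Remark 1.** The factor $1/v$ in (12) is of the right order up to a logarithm. If $\mu_k$ cycles through $\mathbf e_1,\dots,\mathbf e_v$, then $s_k=1$. The monodromy $A_K^{v-1}A_F$ has trace $-a^v(4v-2)$ and determinant $a^{2v}$, so $\varrho\le a(4v)^{1/v}$.

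**Remark 2.** In [2], stability means that solutions started at time $0$ tend to zero. With this notion, the equivalence in Theorem 1 holds with condition 3) replaced by $N^{-1}\sum_{k<N}s_k\to0$. It suffices to take $l=0$ in (6) and (13). Also, by Lemma 1, every unsafe sequence destabilizes a plant with three states, one input and $\bar F=0$.

**Remark 3.** When $\mathcal M(s)=0$, stability of $A_F$ remains necessary for uniform exponential stabilization, as in [2]. Suppose a feedback satisfying (2) achieves $\|X_k\|\le C\tau^{k-l}\|X_l\|$ with $\tau<1$. Choose the signs of the $\mu_k$ so that $\alpha_k\ge0$. Then

$$\bar x_{k+1}=A_F\bar x_k+X_{k+1}(\mu_{k+1}-\mu_k),\qquad|\mu_{k+1}-\mu_k|\le\sqrt2\,s_k .$$

For each $N$ there are windows of length $N$ on which $\sum s_k$ is arbitrarily small. Starting there from $X_l=\xi\mu_l'$ gives $|A_F^N\xi|\le C\tau^N|\xi|$.

## III. Stabilization of the Open Population Case

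### A. Problem Formulation

In an open population, agents can keep joining and leaving the average. An agent with zero weight runs its local LQR law. The weights can now turn forever without returning to an earlier direction, so Lemma 2 allows safe sequences with $\mathcal M(s)>0$.

**Problem 2.** Determine the safe sequences of an open population under either of the following assumptions.

**Assumption 2 (overlap).** There is $c>0$ such that $|\alpha_k|\ge c$ for all $k$.

**Assumption 3 (stationarity).** The correlation $\gamma_j=\mu_k'\mu_{k+j}$ does not depend on $k$, for each $j\ge0$.

### B. Solution to Problem 2

**Theorem 2.** Under Assumption 2, the weights are safe if and only if they are memoryless in the mean. If they are not, then for every $a\in(0,1)$ there is a plant with two inputs and $\bar F=0$ such that $A_K$ and $A_F$ have spectral radius at most $a$ and $\varrho>1$.

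*Proof.* Sufficiency is Lemma 2. For necessity, let $d\ge2$ be the smallest lag with $\sigma=\mathcal M(|\delta_{\cdot,d}|)>0$. Let $\Gamma$ be the cyclic shift $\mathbf e_1\mapsto\mathbf e_2\mapsto\cdots\mapsto\mathbf e_d\mapsto\mathbf e_1$. For real $\lambda$, put

$$A_1=a\Gamma,\qquad A_0=a\Gamma\operatorname{diag}(\lambda,1,\dots,1,0).$$

Then $A_0$ is nilpotent and $A_0-A_1$ has rank at most two. By Lemma 1, it suffices to find $\lambda$ for which this pair has growth factor greater than one.

Starting from $X_{k+1}=\mathbf e_1\mu_k'$, we obtain after $d$ steps

$$X_{k+d+1}=a^d\,\mathbf e_1\mu_k'(\Pi_{k+1}+\lambda\Pi_{k+1}^\perp)\Pi_{k+d}=a^d(\beta_k+\lambda\delta_{k,d})\,\mathbf e_1\mu_{k+d}',\tag{14}$$

where $\beta_k=\alpha_k\,\mu_{k+1}'\mu_{k+d}$. The final state has the same form as the initial one, so (14) can be iterated.

We first choose the starting times. Repeated use of $\mu_k'\mu_{k+j}=\alpha_k\,\mu_{k+1}'\mu_{k+j}+\delta_{k,j}$ gives

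$$|\beta_k-\alpha_k\cdots\alpha_{k+d-1}|\le\sum_{i=1}^{d-2}|\delta_{k+i,d-i}|.$$

By the minimality of $d$ and Assumption 2, the indicator $\chi_k$ of the condition $|\beta_k|<c^d/2$ satisfies $\mathcal M(\chi)=0$. Fix $N$, and put

$$f_k=\frac1N\sum_{i=0}^{N-1}|\delta_{k+id,d}|,\qquad g_k=\sum_{i=0}^{N-1}\chi_{k+id}.$$

Then $\mathcal M(f)=\sigma$ and $\mathcal M(g)=0$. Some $k_N$ satisfies $g_{k_N}=0$ and $f_{k_N}\ge\sigma/2$, since otherwise $f\le\sigma/2+g$. Among the indices $k=k_N+id$ with $0\le i<N$, all have $|\beta_k|\ge c^d/2$, and at least $N\sigma/4$ have $|\delta_{k,d}|\ge\sigma/4$.

We now choose $\lambda$. For real $\beta$ and $b$, the integral $\frac1\pi\int_0^\pi\ln|\beta+b\cos t|\,dt$ equals $\ln(|b|/2)$ if $|\beta|\le|b|$. Otherwise it equals $\ln\big((|\beta|+\sqrt{\beta^2-b^2})/2\big)$. In both cases it is at least $\ln(\max\{|\beta|,|b|\}/2)$. For $\Lambda\ge8/\sigma$, define

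$$F_N(t)=\frac1N\sum_{i=0}^{N-1}\ln\big|\beta_{k_N+id}+\Lambda\delta_{k_N+id,d}\cos t\big| .$$

The preceding bounds give

$$\frac1\pi\int_0^\pi F_N(t)\,dt\ge\ln\frac{c^d}4+\frac\sigma4\ln\frac{\Lambda\sigma}8 .$$

Choose $\Lambda$ so that the right side exceeds $d\ln(1/a)$. Since $F_N\le\ln(1+\Lambda)$, the reverse Fatou lemma yields a $t$ with $\limsup_NF_N(t)>d\ln(1/a)$. For $\lambda=\Lambda\cos t$, iterating (14) from $k_N$ shows that the growth factor exceeds one. ∎

**Remark 4.** Assumption 2 cannot simply be dropped. Let $\mu_{3j}=\mu_{3j+2}=\mathbf e_{2j}$ and $\mu_{3j+1}=\mathbf e_{2j+1}$. Each agent evolves by $A_K$ at all but at most two steps, so the weights are safe. Yet $\delta_{3j,2}=1$ for every $j$.

For stationary weights no overlap is needed, and one input is enough.

**Theorem 3.** Under Assumption 3, the weights are safe if and only if $\gamma_j=\gamma_1^{\,j}$ for all $j\ge1$. Otherwise, for every $a\in(0,1)$ there is a single-input plant with $\bar F=0$ such that $A_K$ and $A_F$ have spectral radius at most $a$ and $\varrho>1$.

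*Proof.* If $\gamma_j=\gamma_1^{\,j}$, then $\delta_{k,j}=\gamma_j-\gamma_1\gamma_{j-1}=0$, and Lemma 2 applies. Suppose this fails, and consider

$$g(z)=\sum_{j\ge0}\gamma_j\frac{z^j}{j!},\qquad g_n(z)=\sum_{j=0}^n\binom nj\gamma_j\Big(\frac zn\Big)^j .$$

The function $g$ is entire, with $g(0)=1$ and $|g(z)|\le e^{|z|}$. If it had no zero, Hadamard's factorization theorem would give $g(z)=e^{\gamma_1z}$, contrary to our supposition. So $g$ has a zero $z_*$. Since $g_n\to g$ locally uniformly, Hurwitz's theorem gives zeros $z_n\to z_*$ of $g_n$.

Let $A_0$ and $A_1$ be the companion matrices of $z^n$ and $(z+a)^n$. They differ in one row. With rows $y_k',\dots,y_{k-n+1}'$ as the state, the loop for this pair is

$$y_{k+1}=-\Pi_k\sum_{j=1}^n\binom nja^jy_{k+1-j}.$$

For $k\ge n$, it is solved by $y_{k+1}=\eta_k\mu_k$ whenever $\sum_{j=0}^n\binom nja^j\gamma_j\eta_{k-j}=0$. One such sequence is $\eta_k=\operatorname{Re}\,(an/z_n)^k$. For large $n$ we have $|an/z_n|>1$, so the growth factor exceeds one. Lemma 1 completes the proof. ∎

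**Corollary 1.** Let agent $i\in\mathbb Z$ join at time $i$ and have weight $\mu_k^i=\phi_{k-i}$. Here $\phi_j=0$ for $j<0$, $\phi_0\ge\phi_1\ge\cdots\ge0$, and $\sum\phi_j^2=1$. This moving average is safe if and only if

$$\phi_j=\sqrt{1-\alpha^2}\,\alpha^j\quad(j\ge0)\qquad\text{for some }\alpha\in[0,1),$$

with $0^0=1$. In particular, no finite window of length two or more is safe.

*Proof.* Assumption 3 holds with $\gamma_j=\sum_i\phi_i\phi_{i+j}$, and the displayed profile has $\gamma_j=\alpha^j$.

Conversely, safety gives $\gamma_j=\alpha^j$, where $0\le\alpha<1$ because $0\le\gamma_j\to0$. Thus $\hat\phi(z)=\sum\phi_jz^j\in H^2$ has the same modulus on the unit circle as $\sqrt{1-\alpha^2}/(1-\alpha z)$. The function

$$(1-z)\hat\phi(z)=\phi_0-\sum_{j\ge1}(\phi_{j-1}-\phi_j)z^j$$

has positive real part in the unit disc. It is therefore outer, and so is $\hat\phi$. An outer function is determined by its boundary modulus up to a unimodular constant [18, Ch. II]. Since $\hat\phi(0)>0$, the claim follows. ∎

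## IV. Control With Arbitrary Weights

### A. Problem Formulation

The law $u_k^i=\bar Fx_k^i$ satisfies (2) and is stable for all weights, but it gives up the benefit of coordination. To measure this benefit, define the *coordination cost*

$$\Delta=J-\sum_i(x_0^i)'Px_0^i .$$

Let $\Delta^*$ be its minimum over all inputs satisfying (2), with the whole weight sequence known in advance.

**Problem 3.** Find a controller that uses only the current weights and one average, agrees with (4) for constant weights, and keeps $\Delta$ comparable to $\Delta^*$ for all weights.

### B. Solution to Problem 3

Give agent $i$ a state $z_k^i\in\mathbb R^n$ with $z_0^i=0$. Broadcast the average $\bar\xi_k=\sum_i\mu_k^i(x_k^i-z_k^i)$, and apply

$$u_k^i=Kx_k^i+\bar K(z_k^i+\mu_k^i\bar\xi_k),\qquad z_{k+1}^i=A_Fz_k^i+\mu_k^iB\bar K\bar\xi_k.\tag{15}$$

Define

$$H(z)=I-\tilde R^{1/2}\bar K(zI-A_K)^{-1}B\tilde R^{-1/2},\qquad\kappa=\|H\|_\infty\|H^{-1}\|_\infty .$$

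The constant $\kappa$ is finite because $H^{-1}$ has the stable state matrix $A_F$.

**Theorem 4.** For every plant, every closed or open population and every weight sequence, the controller (15) satisfies (2) and makes the loop uniformly exponentially stable. For constant weights it generates the same inputs as (4). For every initial state $X_0$,

$$\Delta\le\frac{(\kappa+\kappa^{-1})^2}4\,\Delta^*.\tag{16}$$

*Proof.* Averaging the first equation of (15) gives (2). With $Z_k$ the array of controller states,

$$X_{k+1}-Z_{k+1}=A_K(X_k-Z_k),\qquad Z_{k+1}=A_FZ_k+B\bar K(X_k-Z_k)\Pi_k .$$

This is a cascade of two stable time-invariant systems with bounded coupling, so it is uniformly exponentially stable. For constant weights, induction gives $Z_k=Z_k\Pi_k$, and (15) reduces to (4).

For an arbitrary input, put $w_k=\tilde R^{1/2}(U_k-KX_k)$. Completion of squares with (3), together with observability, shows that $J<\infty$ exactly when $w\in\ell^2$, and that $\Delta=\|w\|^2$ in that case.

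Let $\mathcal H$ be the causal filter with transfer function $H$, applied to each agent. Define $(\mathcal Nw)_k=w_k\mu_k$, so that $\mathcal N\mathcal N^*=I$. Splitting $X_k$ into $A_K^kX_0$ and the response to $w$ turns (2) into

$$\mathcal N\mathcal Hw=\omega,\qquad\omega_k=\tilde R^{1/2}\bar KA_K^kX_0\mu_k .$$

With $\Theta=\mathcal H\mathcal H^*$, the minimum-norm solution gives

$$\Delta^*=\langle\omega,(\mathcal N\Theta\mathcal N^*)^{-1}\omega\rangle.$$

Under (15), $Z_k$ is exactly the response to $w$, and $(\mathcal Hw)_k=\omega_k\mu_k'$. Hence $w=\mathcal H^{-1}\mathcal N^*\omega$, and

$$\Delta=\langle\omega,\mathcal N\Theta^{-1}\mathcal N^*\omega\rangle.$$

It remains to apply the operator Kantorovich inequality [17], whose proof we recall. The spectrum of $\Theta$ lies in $[t_1,t_2]$, where $t_1=\|H^{-1}\|_\infty^{-2}$ and $t_2=\|H\|_\infty^2$. Therefore $t_1t_2\Theta^{-1}\le(t_1+t_2)I-\Theta$, and

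$$t_1t_2\,\mathcal N\Theta^{-1}\mathcal N^*\le(t_1+t_2)I-\mathcal N\Theta\mathcal N^*\le\frac{(t_1+t_2)^2}4(\mathcal N\Theta\mathcal N^*)^{-1}.$$

Since $t_2/t_1=\kappa^2$, this is (16). ∎

## V. Numerical Examples

Take the test plant with $a=0.9$. After rescaling the cost,

$$Q=\operatorname{diag}(1,180),\quad R=8100,\quad K=-[0.01\ \ 0.2],\quad\bar F=-[3.61\ \ 3.8].$$

Every constant weight vector gives $\varrho=0.9$.

*Example 1.* Let two agents have weights alternating between $(0.49,0.51)$ and $(0.51,0.49)$ before normalization. The turning angle $\theta$ has sine $s\approx0.03998$. Substituting $y_k=(az)^k\eta_{k\bmod2}$ in (8) shows that $(z+z^{-1})^2/4$ is an eigenvalue $e^{\pm2\mathrm i\theta}$ of $W_0W_1$. Hence

$$\varrho=a\big(\sqrt s+\sqrt{1+s}\big)\approx1.098 .$$

A two percent fluctuation about equal weights destabilizes the loop.

*Example 2.* Let $\mu_k=(\mathbf e_k+\mathbf e_{k-1})/\sqrt2$, so each agent belongs to the average for only two steps. Suppose agents $i\ge0$ start at rest, and put $\eta_k=\mu_k'y_{k+1}$. By (8), agent $k$ has position $-4a\eta_k/\sqrt2$ at time $k+2$, while agent $k+1$ is still at rest. Thus

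$$\eta_{k+1}=-2a\eta_k=-1.8\,\eta_k .$$

Exponential forgetting with $\alpha=1/2$ turns the weights by the same $60^\circ$ per step, and it is stable for every plant by Corollary 1.

In both examples, the controller (15) restores stability.

## VI. Conclusions

We have studied when the optimal controller for a constrained average remains stable, for all plants, as the weights change. In a closed population the weights must be constant in a mean sense, and double integrators detect every violation. In an open population with overlapping or stationary weights, they must be memoryless. A dynamic realization removes these restrictions and bounds the loss in coordination cost. We have not classified open-population sequences that satisfy neither Assumption 2 nor Assumption 3, and we do not know whether one input suffices in Theorem 2.
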